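# High Dimensional Quadratic Discriminant Analysis with Few Measurements: Adaptivity and Phase Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a new sample $X\in\mathbb R^p$ comes from one of two normal classes, and only $k$ of its features may be measured before we predict its label. The features can form a fixed panel, or each can be chosen after seeing the earlier values. When the covariance matrices are equal, the second option brings nothing. We ask how much it brings for quadratic discriminant analysis (QDA).

For any two normal classes, some fixed panel of $K$ features has error at most $3k/\sqrt K$ above that of every sequential rule reading $k$ features. If the covariance matrices are well conditioned, $K$ of order $k\ln k$ is enough. Neither bound depends on $p$, and both orders are optimal.

We then find the exact limiting error of both kinds of rules in the rare and weak model of Wang, Wu and Yao, when its graph has polynomial degree. The region of possibility splits into five phases. In three of them a fixed panel is optimal. In the other two, sequential measurement saves a factor of order $\sqrt{\ln p}$ or $\ln p$, and a greedy algorithm attains the optimal constant.

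**MSC subject classifications:** Primary 62H30; secondary 62L05.

**Keywords:** quadratic discriminant analysis, adaptivity gap, phase transitions, rare and weak signals.

## 1. Introduction

Consider a new sample $X\in\mathbb R^p$ whose label $Y$ is 0 or 1 with equal probability. Suppose $X\mid Y=i\sim N(\mu_i,\Sigma_i)$, with $\Sigma_i$ positive definite. The optimal classifier is linear discriminant analysis (LDA) when $\Sigma_0=\Sigma_1$, and QDA otherwise. For large $p$, both are usually combined with feature selection; see [8, 9] for LDA and [2, 4] for QDA.

Wang, Wu and Yao [15] introduced a rare and weak model for QDA, in which the off-diagonal entries of the precision matrix sit on a sparse random graph with random signs. They studied when classification is possible and proposed QDA with feature selection. Their selection step acts on the linear term of the score. The quadratic term still uses every feature that has a neighbour in the graph, and this can be all $p$ of them. When measurements are costly, as for a diagnostic gene panel, two questions remain:

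- How many features of the *new* sample have to be measured?
- Does it help to choose each feature after seeing the values of the earlier ones?

The second question is easy at two extremes. For LDA there is no gain (Section 1.1). For arbitrary distributions the gain can be exponential: let $k-1$ fair bits give the address of one of $2^{k-1}$ further bits, let that bit equal $Y$, and let the others be noise. This paper locates QDA between these extremes:

- We show that the largest possible gap is $k$ against $k^2$ over all normal classes, and $k$ against $k\ln k$ over well-conditioned ones.
- We find the limiting error for every budget in the model of [15], when its graph has polynomial degree. This model turns out to attain the $k\ln k$ gap.
- We give an algorithm, QDAseq, that is optimal in the phases where adaptivity helps.

Sequential feature acquisition goes back at least to [11], and greedy rules are common in practice; see [6]. The closest theory we know of is due to Aaronson and Ambainis [1]. They distinguish independent standard normals from ones with pairwise covariances at most $\varepsilon$, and show by martingale arguments that $\Omega(1/(\varepsilon\ln(p/\varepsilon)))$ sequential queries are needed. They also give an example in which $O(\varepsilon^{-2/3})$ queries suffice. A fixed panel needs order $1/\varepsilon$ there, so that example has a gap of at least $k$ against $k^{3/2}$. Our quadratic example is a variant of it. Castro, Lugosi and Savalle [5] use adaptive sensing over many independent samples to detect an unknown correlated set. Here there is one sample, and the gain exists even when all parameters are known. To our knowledge, neither a comparison valid for all normal classes nor the exact errors below were known.

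### 1.1. QDA with a measurement budget

A *design* with budget $k$ reads distinct features $j_1,\dots,j_k$, where $j_t$ is a measurable function of the values already read. Write $S_t=\{j_1,\dots,j_t\}$. The list of indices and values is the *transcript*. A *panel* is a design that ignores the values. Randomization cannot lower the optimal error, since the random seed can be fixed.

Because $j_t$ is determined by the past, the density of a transcript is the joint density of the features it contains. Hence the likelihood ratio, and the conditional law of $X$ given the first $t$ readings, are the same as if $S_t$ had been fixed in advance. In particular, the best prediction is QDA on $S_k$.

Let $MR_{\rm seq}(k)$ and $MR_{\rm fix}(k)$ be the optimal mis-classification rates over designs and over panels, for known parameters. A budget above $p$ is read as $p$. A decision tree of depth $k$ that splits on single features has error at least $MR_{\rm seq}(k)$.

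If $\Sigma_0=\Sigma_1$, the two rates are equal. Indeed, the log-likelihood ratio then has conditionally normal increments, whose variances add up to the squared Mahalanobis distance on $S_k$. One extra artificial observation raises this total to its maximum over $k$-sets. The log-likelihood ratio then has the same normal law as for the best panel.

### 1.2. Asymptotic rare and weak model

We use the asymptotic rare and weak (ARW) model of [15], with identity covariance in class 0:
$$X\mid Y=0\sim N(-\mu,I),\qquad X\mid Y=1\sim N(\mu,\Omega^{-1}),\qquad \Omega=I+D+V .$$
The entries of $\mu$ equal $\tau$ with probability $p^{-\zeta}$ and 0 otherwise. The matrix $D$ is diagonal, with entries $\pm\xi$ of arbitrary fixed signs. Further, $V=\eta W$, where $W$ is symmetric with zero diagonal. For $i<j$, $W_{ij}$ equals $1$ or $-1$ with probability $\nu/2$ each, and 0 otherwise. All these draws are independent. We call $i$ and $j$ *neighbours* if $W_{ij}\ne0$. The calibration is
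$$\tau=p^{-\theta},\quad \xi=p^{-\gamma},\quad \eta=p^{-\alpha},\quad \nu=p^{-\beta},\qquad 0<\alpha,\beta,\gamma,\theta,\zeta<1,\quad 2\alpha+\beta>1 .$$
As in [15], the last condition makes $\Omega$ positive definite with probability $1-o(1)$. We have restricted to $\beta<1$, where each feature has polynomially many neighbours.

### 1.3. Limits of adaptivity

The first theorem holds for arbitrary normal classes in any dimension.

**Theorem 1.1** [Lower bound].

(i) *For all $k,K\ge1$,*
$$MR_{\rm seq}(k)\ \ge\ MR_{\rm fix}(K)-\frac{3k}{\sqrt K}.$$

(ii) *For $M\ge1$ and $0<\varepsilon<1$ there is $C(M,\varepsilon)$ with the following property. If the eigenvalues of $\Sigma_0$ and $\Sigma_1$ lie in $[1/M,M]$ and $K\ge C(M,\varepsilon)\,k\ln(2k)$, then $MR_{\rm seq}(k)\ge MR_{\rm fix}(K)-\varepsilon$.*

With panels of any smaller order, the conclusions can fail completely.

**Theorem 1.2** [Upper bound]. *Let $k\to\infty$ and $K=K_k\ge1$.*

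(i) *If $K=o(k^2)$, there are normal classes with $MR_{\rm seq}(k)\to0$ and $MR_{\rm fix}(K)\to1/2$.*

(ii) *If $K=o(k\ln k)$, such classes can be taken from the ARW model, with all eigenvalues of $\Sigma_0$ and $\Sigma_1$ tending to 1.*

### 1.4. Content and notations

Section 2 states the results for the ARW model. Sections 3 and 4 prove the lower and upper bounds, and Section 5 lists open problems. The lemmas are proved in the Appendix.

For a matrix $A$, $\|A\|$ and $\|A\|_F$ are the spectral and Frobenius norms, $A_S$ is the principal submatrix on $S$, and $A_{jS}$ is row $j$ restricted to $S$. The number of neighbouring pairs inside $S$ is $e(S)$. The standard normal distribution function is $\Phi$. Positive constants $c,C$ may change from line to line.

## 2. Phase transitions for the measurement problem

### 2.1. A sequential QDA approach

After $X_S$ is read, the off-diagonal entries shift the class-1 conditional mean of an unread feature $j$ by about $-V_{jS}X_S$. Our algorithm reads next the features where this shift is largest.

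**Table 1.** Algorithm QDAseq.

| Step | |
|---|---|
| | *Input:* the matrix $V$ and the budget $k$. *Output:* label $\hat Y$. |
| 1. | Let $L=\lceil\ln p\rceil$ and $q=\lfloor k/L\rfloor$. Form $L$ consecutive blocks of $\lfloor p/L\rfloor$ features. Set $S=\emptyset$. |
| 2. | *Measurement:* for $l=1,\dots,L$, read the $q$ features $j$ of block $l$ with the largest $(V_{jS}X_S)^2$, breaking ties by index. Then add them to $S$. |
| 3. | *QDA score:* $Q=X_S^\top\{I-(I-V_S)^{-1}\}X_S-\ln\det(I-V_S)$. |
| 4. | *Prediction:* $\hat Y=1$ if $Q>0$, and $\hat Y=0$ otherwise. |

### 2.2. Ideal case

Let $w=p\nu\eta^2$, which is approximately the amount by which $V$ inflates each marginal variance. Table 2 attaches an exponent to each of five sources of information. Let $\kappa$ be the smallest exponent. We assume that $2\theta+\zeta\ne1$, that only one row attains $\kappa$, and that $\kappa<1$. The last condition describes the region of possibility in [15, Proposition 2.1]. The minimizing row defines the phase and the functions $\sigma_{\rm fix},\sigma_{\rm seq}$.

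**Table 2.** The five phases.

| Phase | Exponent | $\sigma^2_{\rm fix}(k)$ | $\sigma^2_{\rm seq}(k)$ |
|---|---|---|---|
| Mean | $2\theta$ if $2\theta+\zeta<1$, else $\infty$ | $4k\tau^2$ | $4k\tau^2$ |
| Diagonal | $2\gamma$ | $k\xi^2/2$ | $k\xi^2/2$ |
| Variance | $2(2\alpha+\beta-1)$ | $kw^2/2$ | $kw^2/2$ |
| Dense edge | $\alpha+\beta/2$ | $k^2\nu\eta^2/2$ | $(1-\kappa)k^2\nu\eta^2\ln p$ |
| Sparse edge | $2\alpha$ | $\rho\,k\eta^2$ | $G\,k\eta^2\ln p$ |

In the dense edge phase $\kappa>\beta$. In the sparse edge phase $1-\beta<\kappa<\beta$, and
$$\rho=\frac{1-\kappa}{\beta-\kappa},\qquad G=2\max_{r=1,2,\dots}r\{1-\kappa-r(\beta-\kappa)\}>0. \tag{2.1}$$

**Theorem 2.1.** *Under these assumptions, as $p\to\infty$,*
$$\max_{1\le k\le p}\Big|MR_{\rm fix}(k)-\Phi\Big(-\frac{\sigma_{\rm fix}(k)}2\Big)\Big|\to0,\qquad \max_{1\le k\le p}\Big|MR_{\rm seq}(k)-\Phi\Big(-\frac{\sigma_{\rm seq}(k)}2\Big)\Big|\to0$$
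*in probability over $(\mu,V)$. In the two edge phases, if $\sigma_{\rm seq}(k)\to\sigma\in(0,\infty)$, the error of QDAseq tends to $\Phi(-\sigma/2)$ in probability.*

**Remark 1.** Any error level in $(0,1/2)$ costs $p^{\kappa+o(1)}$ measurements. The ratio of the fixed cost to the sequential cost tends to 1 in the first three phases. In the dense and sparse edge phases it is asymptotic to
$$\sqrt{(2-2\alpha-\beta)\ln p}\ \sim\ \sqrt{\ln\|V\|_F^2}\qquad\text{and}\qquad (G/\rho)\ln p,$$
respectively.

**Remark 2.** In the edge phases, a densest $k$-vertex subgraph is an asymptotically optimal panel. A sequential design could also plan ahead using the whole graph. The theorem shows that, to first order, such planning adds nothing to the greedy choice.

**Remark 3.** In the sparse edge phase, the optimum is reached by reading features that have $r$ neighbours with unusually large observed values, all shifting the conditional mean in the same direction. The best $r$ in (2.1) is the integer nearest to $\rho/2$. It changes across the lines $\rho=3,5,7,\dots$, which accumulate on $\beta=2\alpha$. So the sequential constant has infinitely many sub-phases, while the constant for panels is smooth.

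### 2.3. Phase transitions with unknown parameters

Let $\hat\Sigma$ be the sample covariance matrix of $n=p^\delta$ training samples from class 1, each fully measured. Put $\hat\eta=\max_{i\ne j}|\hat\Sigma_{ij}|$. Let $\hat V$ have zero diagonal and entries
$$\hat V_{ij}=-\hat\eta\,\operatorname{sign}(\hat\Sigma_{ij})\,1\{|\hat\Sigma_{ij}|>\hat\eta/2\},\qquad i\ne j.$$

**Theorem 2.2.** *In either edge phase, suppose $\alpha<\delta/2$ and $\sigma_{\rm seq}(k)\to\sigma\in(0,\infty)$. Then the error of QDAseq with input $\hat V$ tends to $\Phi(-\sigma/2)$ in probability.*

This rule uses no model parameter. By Theorem 2.1, it is optimal even among rules that know all of them.

## 3. Proof of lower bounds

### 3.1. Preparations

For densities $f_0,f_1$, write $A=\int\sqrt{f_0f_1}$ for the Hellinger affinity and $KL=\int f_0\ln(f_0/f_1)$.

**Lemma 3.1.** *Consider two nondegenerate normal laws.*

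(a) *If $A\ge24/25$, then $KL\le8(1-A)$.*

(b) *If both covariance matrices have eigenvalues in $[1/M,M]$, then $KL$, $-\ln A$ and $\|\Sigma_1-\Sigma_0\|_F^2+\|\mu_1-\mu_0\|^2$ are comparable up to factors depending only on $M$.*

The next two lemmas bound what a design gains from its choices: a factor $k+1$ in general, and a logarithmic factor in the well-conditioned case.

**Lemma 3.2.** *Let $X$ be nondegenerate normal. For each sequence $J$ of $k$ distinct indices, let $q_J\ge0$ be a polynomial of degree at most two with $Eq_J(X)\le\Delta$. If $J(X)$ is the sequence read by a design, then $Eq_{J(X)}(X)\le(k+1)\Delta$.*

**Lemma 3.3.** *Let $\Sigma_0,\Sigma_1$ have eigenvalues in $[1/M,M]$, and put $\Gamma=\Sigma_1-\Sigma_0$. Let $b$ be an affine, possibly constant, function of a normal vector $Z$. Take a design with budget at most $k$, which may depend on $Z$. Given $Z$, let $KL_Z$ be the divergence between its transcript laws under $N(0,\Sigma_0)$ and $N(b,\Sigma_1)$. If $\Delta>0$ and $\|\Gamma_U\|_F^2+E\|b_U\|^2\le\Delta$ for all $|U|\le k$, then*
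$$E\,KL_Z\le C_M\,\Delta\ln\Big(2+\frac{k\{k+\operatorname{Tr}\operatorname{Cov}(b)\}}{\Delta}\Big).$$

**Lemma 3.4.** *Let $k\to\infty$ and $0<\sigma<\infty$. Suppose $k$ observations are i.i.d. $N(0,1)$ in class 0, while in class 1 the $t$-th is $N(m_t,1+d_t)$ given the past. Put $\mathcal I=\sum_t(m_t^2+d_t^2/2)$. With $o_P$ referring to class 0, assume $\max_t(|m_t|+|d_t|)=o_P(1)$.*

(a) *If $\mathcal I=\sigma^2+o_P(1)$, the optimal error tends to $\Phi(-\sigma/2)$.*

(b) *If $\mathcal I\le\sigma^2+o_P(1)$, the optimal error is at least $\Phi(-\sigma/2)-o(1)$.*

**Lemma 3.5.** *Let $k=p^{\kappa+o(1)}$ with $0<\kappa<1$. Each of the following holds with probability $1-o(1)$.*

(a) *$\|W\|\le3\sqrt{p\nu}$. The entries of $W^2-p\nu I$ are bounded in absolute value by $C\sqrt{p\nu}\,\ln p$ on the diagonal and by $C(1+\sqrt{p\nu^2})\ln p$ off it.*

(b) *For all $|S|\le k$, $\;\big|e(S)-\nu\binom{|S|}2\big|\le C(\sqrt{k^3\nu\ln p}+k\ln p)$. This bound is $o(k^2\nu)$ if $\kappa>\beta$.*

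(c) *If $\kappa<\beta$, then $\max_{|S|\le k}e(S)=(\rho+o(1))k$.*

(d) *Let $\kappa<\beta$, and fix $\varepsilon>0$ and an integer $R$. Call a list $(l_1,\dots,l_r)$ of $r\le R$ integers in $[1,1/\varepsilon]$ rare if*
$$\sum_{i=1}^r(\beta-\kappa+l_i\varepsilon)>1-\kappa .$$
*For all disjoint sets $H_l$, $1\le l\le1/\varepsilon$, with $|H_l|\le kp^{-l\varepsilon}$, at most $k/\ln p$ features outside $\bigcup H_l$ have distinct neighbours in $H_{l_1},\dots,H_{l_r}$ for some rare list.*

### 3.2. Proof of Theorem 1.1

We grow a panel $B$ until no further $k$ features improve it much, an energy-increment argument in the spirit of [10]. We then show that no design improves it much either.

Let $f_0,f_1$ be the class densities of $X_B$. Write $A(B)$, $KL(B)$ and $MR(B)$ for their affinity, divergence and optimal error, so that $MR(B)\le A(B)/2$. Fix a design with budget $k$ and error $MR$. Let $TV_x$ and $KL_x$ be the total variation distance and the divergence between its two transcript laws given $X_B=x$.

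Revealing $X_B$ cannot increase the optimal error, and $\min(ab,a'b')\ge\min(a,a')\min(b,b')$ for nonnegative numbers. Hence $MR\ge\frac12\int\min(f_0,f_1)(1-TV_x)\,dx$. By Pinsker's inequality,
$$MR(B)-MR\le\frac12\int\min(f_0,f_1)(x)\sqrt{KL_x/2}\;dx. \tag{3.1}$$

**Part (i).** Let $\Delta=k/K$, and start from $B=\emptyset$, where $A(B)=1$. While some $U$ with $|U|\le k$ has $A(B)-A(B\cup U)>\Delta$, add $U$ to $B$. There are at most $1/\Delta$ steps, so $|B|\le K$ at the end. If $A(B)<25\Delta$, then
$$MR(B)\le\min(1/2,\,25\Delta/2)\le\tfrac52\sqrt\Delta\le3k/\sqrt K,$$
and we are done.

Otherwise, define laws $Q_0,Q_1$ on $\mathbb R^p$ as follows. Under both, $X_B$ has density $\sqrt{f_0f_1}/A(B)$. Under $Q_i$, the other features have their class-$i$ conditional law given $X_B$. Both laws are nondegenerate normal. For $|U|\le k$, their marginals on $B\cup U$ have affinity
$$A(B\cup U)/A(B)\ge1-\Delta/A(B)\ge24/25.$$
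By Lemma 3.1(a), these marginals have divergence at most $8\Delta/A(B)$.

For a fixed sequence $J=(j_1,\dots,j_k)$, let $q_J(x)$ be the sum over $t$ of the divergences between the two conditional laws of $X_{j_t}$, given that $X$ agrees with $x$ on $B\cup\{j_1,\dots,j_{t-1}\}$. Terms with $j_t\in B$ are zero. Conditional means are affine and conditional variances are constant, so $q_J$ is a nonnegative polynomial of degree at most two. The chain rule gives $E_{Q_0}q_J(X)\le8\Delta/A(B)$. The chain rule for the design and Lemma 3.2 then give
$$E_{Q_0}KL_{X_B}=E_{Q_0}q_{J(X)}(X)\le8(k+1)\Delta/A(B).$$
Use $\min(f_0,f_1)\le\sqrt{f_0f_1}$ and Jensen's inequality in (3.1):
$$MR(B)-MR\le\frac{A(B)}2\sqrt{\frac{4(k+1)\Delta}{A(B)}}\le\sqrt{\frac{k(k+1)}K}\le\frac{3k}{\sqrt K}.$$

**Part (ii).** Constants now depend on $M$ and $\varepsilon$. By Lemma 3.1(b), there is a constant $\Lambda$ such that $KL(B)\ge\Lambda$ implies $MR(B)\le\varepsilon$. Fix $\Delta\in(0,1]$. While $KL(B)<\Lambda$ and some $|U|\le k$ has $KL(B\cup U)-KL(B)>\Delta$, add $U$ to $B$. At the end $|B|\le Ck/\Delta$. We may assume $KL(B)<\Lambda$, so that all increments are at most $\Delta$.

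Given $X_B$, the other features are normal in each class. Their conditional covariance matrices have eigenvalues in $[1/M,M]$, because their inverses are principal submatrices of $\Sigma_i^{-1}$. Let $\Gamma$ be their difference, and let $b$ be the difference of the conditional means. Then $b$ is affine in $X_B$, with linear part of norm at most $2M^2$. So $\operatorname{Tr}\operatorname{Cov}(b)\le C|B|$ in class 0. The chain rule and Lemma 3.1(b) give
$$\|\Gamma_U\|_F^2+E_0\|b_U\|^2\le C\Delta\qquad(U\subset B^c,\ |U|\le k).$$
Subtract the class-0 conditional mean, and apply Lemma 3.3 with $Z=X_B$ to the readings outside $B$. This gives $E_0KL_{X_B}\le C\Delta\ln(2k/\Delta)$. Choose $\Delta=c/\ln(2k)$, with $c$ so small that the bound is at most $\varepsilon^2$ for all $k$. Then (3.1), with $\min(f_0,f_1)\le f_0$, gives $MR(B)-MR\le\varepsilon$. Since $|B|\le Ck\ln(2k)$, the theorem is proved. ∎

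### 3.3. Reduction of the ARW model

Both optimal errors are monotone in $k$, and $\Phi$ is continuous. So it suffices to prove each limit in Theorem 2.1 along sequences for which the relevant $\sigma_{\rm fix}(k)$ or $\sigma_{\rm seq}(k)$ tends to some $\sigma\in(0,\infty)$. Then $k=p^{\kappa+o(1)}$. We fix parameters for which the conclusions of Lemma 3.5 hold with $k$ and $2k$, and for which $\mu$ has $(1+o(1))p^{1-\zeta}$ nonzero entries.

Call a vector or matrix *negligible* if its squared Euclidean or Frobenius norm on every set of at most $k$ indices is $O(p^{-c})$, uniformly. By Lemma 3.3 and Pinsker's inequality, a negligible change in a class mean or covariance changes every transcript law by $o(1)$ in total variation. This holds uniformly over designs.

Since $\|V\|\le3\sqrt w$, the Neumann series gives
$$\Omega^{-1}=I-D-V+V^2+E,\qquad\|E\|\le C(\xi^2+\xi\sqrt w+w^{3/2})\le p^{-c}(\xi+w).$$
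We use $\|E_S\|_F^2\le k\|E\|^2$, and the same bound for $D$ and $V^2$.

- The matrix $E$ is always negligible, because $k(\xi+w)^2\le p^{o(1)}$.
- Outside the diagonal phase, $D$ is negligible. Outside the variance phase, $V^2$ is negligible.
- Outside the mean phase, $\mu$ is negligible, because $\|\mu_S\|^2\le\tau^2\min(k,2p^{1-\zeta})$.
- Outside the edge phases, $V$ is negligible, because $\|V_S\|_F^2=2\eta^2e(S)\le C(k^2\nu\eta^2+k\eta^2\ln p)$.
- In the variance phase, $V^2-wI$ is negligible. By Lemma 3.5(a), its squared norm on $S$ is at most $C\{(k\eta^2)w+(k\eta^2)^2+(k^2\nu\eta^2)w\}\ln^2p$.

After a translation in the mean phase, we may therefore take class 0 to be $N(0,I)$ and class 1 to be
$$N(2\mu,I),\qquad N(0,I-D),\qquad N(0,(1+w)I),\qquad N(0,I-V) \tag{3.2}$$
in the mean, diagonal, variance and edge phases, respectively.

### 3.4. Proof of lower bound in Theorem 2.1

In the first three phases, (3.2) gives $\mathcal I\le\sigma^2_{\rm seq}(k)$ for every design, and Lemma 3.4 applies.

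In the edge phases, rotate a panel $S$ to the eigenbasis of $V_S$. Then $m_t=0$, $|d_t|\le\|V\|$ and $\mathcal I=\eta^2e(S)$. By Lemma 3.5(b,c), the maximum of this over $S$ is $(1+o(1))\sigma_{\rm fix}^2(k)$. Lemma 3.4 now gives both the lower and the upper bound for $MR_{\rm fix}(k)$.

It remains to treat sequential designs in the edge phases. Here $\sigma_{\rm seq}(k)\to\sigma$, so
$$\eta^2\max_{|S|\le k}e(S)=O(1/\ln p). \tag{3.3}$$
Probabilities refer to class 0, where the values read are i.i.d. $N(0,1)$. All estimates are uniform over designs. Define
$$h_j(t)=\sum_{i\in S_t}W_{ji}X_i,\qquad v_j(t)=\sum_{i\in S_t}W_{ji}^2,\qquad \Psi=\sum_{t=1}^kh_{j_t}(t-1)^2 .$$
Note that $\sum_tv_{j_t}(t-1)=e(S_k)$.

For each $j$ and $\lambda$, the process $\exp\{\lambda h_j(t)-\lambda^2v_j(t)/2\}$ is a martingale. Cover $[1,p]$ by intervals $[a,(1+\varepsilon)a]$, and apply the maximal inequality with $\lambda=\pm\sqrt{y/a}/(1+\varepsilon)$ for each interval. This gives
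$$P\{h_j(t)^2>y\,v_j(t)\text{ for some }t\}\le C_\varepsilon(\ln p)\,e^{-y/(2+2\varepsilon)}. \tag{3.4}$$
Taking $\varepsilon=1$ and a union bound, with probability $1-o(1)$ we have
$$h_j(t)^2\le6v_j(t)\ln p\quad\text{for all }j,t. \tag{3.5}$$

We first relate $\mathcal I$ to $\Psi$. With $j=j_t$ and $S=S_{t-1}$,
$$m_t=-\eta h_j(t-1)-V_{jS}(I-V_S)^{-1}V_SX_S,\qquad d_t=-V_{jS}(I-V_S)^{-1}V_{jS}^\top .$$
By (3.3) and (3.5), $\|V_SX_S\|^2\le12\eta^2e(S)\ln p=O(1)$ and $\eta^2\Psi=O(1)$. Also $\sum_t\|V_{j_tS_{t-1}}\|^2=\eta^2e(S_k)=o(1)$. So the squares of the second terms of the $m_t$ sum to $o(1)$, and so do the $d_t^2$. Finally, $\eta^2h_j(t)^2\le6\|V\|^2\ln p=o(1)$. Therefore
$$\mathcal I=\eta^2\Psi+o_P(1),\qquad\max_t(|m_t|+|d_t|)=o_P(1). \tag{3.6}$$

**Dense edge phase.** Let $y=2(1+\varepsilon)^2(1-\kappa)\ln p$, and let $F$ be the set of $j$ for which the event in (3.4) occurs. Then $E|F|\le p^{\kappa-\varepsilon(1-\kappa)+o(1)}$, so $|F|=o_P(k)$. By (3.5) and Lemma 3.5(b),
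$$\Psi\le y\,e(S_k)+6\{e(S_k)-e(S_k\setminus F)\}\ln p\le\{(1+\varepsilon)^2(1-\kappa)+o_P(1)\}\,k^2\nu\ln p. \tag{3.7}$$

**Sparse edge phase.** Let $R=\lceil4(\rho+1)\rceil$. By Lemma 3.5(c) with $2k$, every set $U$ with $|U|\le k$ satisfies
$$\sum_{j\in U}v_j(k)\le2e(S_k\cup U)\le Rk .$$
Thus fewer than $k$ features have $v_j(k)>R$. Taking $U$ to be this set gives $\sum_{j=1}^p(v_j(k)-R)_+\le Rk$.

For each $j$, consider the neighbours of $j$ that are read while $j$ is still unread. Let $h_j'$ be the sum of $W_{ji}X_i$ over the first $R$ of them, and let $h_j''$ be the sum over the rest. Each $h_j''$ is a martingale sum with predictable coefficients in $\{0,\pm1\}$. Hence
$$E\sum_{j=1}^p(h_j'')^2\le E\sum_{j=1}^p(v_j(k)-R)_+\le Rk. \tag{3.8}$$

To bound $h_j'$, give a read feature $i$ the *level* $l$ if $l\varepsilon\le X_i^2/(2\ln p)<(l+1)\varepsilon$. Let $H_l$ be the set of read features of level $l\ge1$. A standard normal variable has square at least $2a\ln p$ with probability $o(p^{-a})$, for fixed $a>0$. So, with probability $1-o(1)$, every value read has square below $2\ln p$, and $|H_l|\le kp^{-l\varepsilon}$ for all $l\ge1$.

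Let $(l_1,\dots,l_r)$ be the positive levels among the terms of $h_j'$. By Lemma 3.5(d), only $O(k/\ln p)$ features $j$ lie in $\bigcup H_l$ or have a rare list. Each has $(h_j')^2\le2R^2\ln p$, so together they contribute $O(k)$. For any other $j$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{i=1}^r\sqrt{l_i\varepsilon}\Big)^2\le r\sum_{i=1}^rl_i\varepsilon\le r\{1-\kappa-r(\beta-\kappa)\}\le G/2 .$$
Since $\sqrt{(l+1)\varepsilon}\le\sqrt{l\varepsilon}+\sqrt\varepsilon$, it follows that $|h_j'|\le(\sqrt G+R\sqrt{2\varepsilon})\sqrt{\ln p}$. Now $\Psi=\sum_{j\in S_k}(h_j'+h_j'')^2$, so (3.8) yields
$$\Psi\le\{(\sqrt G+R\sqrt{2\varepsilon})^2+o_P(1)\}\,k\ln p. \tag{3.9}$$

Combine (3.7) or (3.9) with (3.6) and Lemma 3.4(b), and let $\varepsilon\to0$. The constant $R$ does not depend on $\varepsilon$, so the lower bound follows. ∎

## 4. Proof of upper bounds

### 4.1. Proof of upper bound in Theorem 2.1

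In the mean phase, take a panel inside the support of $\mu$, which has more than $k$ elements. In the diagonal and variance phases, take any panel. Then $\mathcal I=\sigma_{\rm fix}^2(k)=\sigma_{\rm seq}^2(k)$, and Lemma 3.4(a) applies. Panels in the edge phases were treated in Section 3.4.

Now consider QDAseq in the reduced model (3.2), where its score is twice the log-likelihood ratio. It reads $Lq=(1+o(1))k$ features. By Section 3.4 and Lemma 3.4(a), it suffices to prove $\eta^2\Psi\ge\sigma^2-o_P(1)$. We prove this under the joint law of $W$ and $X\sim N(0,I)$. Markov's inequality then gives the statement conditionally on $W$, in probability.

For $j$ in block $l$, put $g_j=W_{jS}X_S$, where $S$ is the set read before round $l$. The difference $h_{j_t}(t-1)-g_{j_t}$ involves only features of the same round, which are selected before their values are seen. So the squares of these differences have total expectation at most $\max_{|S|\le k}e(S)$, given $W$. By (3.3), we may replace $\Psi$ by $\sum_tg_{j_t}^2$.

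The pair $(S,X_S)$ depends only on the values and edges inside the first $l-1$ blocks. Hence, given this pair, the $g_j$ in block $l$ are i.i.d. Suppose each $g_j^2$ reaches some threshold with conditional probability at least $p^{\kappa-1+c}$. By Chernoff's bound, all $q$ selected features then reach it, except with probability $e^{-p^{c'}}$. This allows a union bound over the rounds.

**Dense edge phase.** With probability $1-o(1)$, all values read have square at most $2\ln p$, and $\|X_S\|^2=(1+o(1))(l-1)q$ uniformly in $l\ge2$. Then $g_j$ is a sum of independent centred terms bounded by $a=\sqrt{2\ln p}$, with total variance $s^2=\nu\|X_S\|^2\ge p^c$.

Kolmogorov's lower bound [13, Theorem 5.2.2] states that such a sum exceeds $xs$ with probability at least $e^{-(1+\varepsilon)x^2/2}$, provided $x$ is large enough and $xa/s$ is small enough in terms of $\varepsilon$. Take $x^2=2(1-\varepsilon)(1-\kappa)\ln p$. The probability is then at least $p^{-(1-\varepsilon^2)(1-\kappa)}$, which suffices. So, with probability $1-o(1)$,
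$$\sum_tg_{j_t}^2\ge(1-o(1))\sum_{l=2}^Lx^2\nu(l-1)q^2=(1-\varepsilon-o(1))(1-\kappa)k^2\nu\ln p .$$
Let $\varepsilon\to0$.

**Sparse edge phase.** Let $r$ attain the maximum in (2.1), and fix
$$0<a<a^*=(1-\kappa)/r-(\beta-\kappa).$$
Then $a<1-\beta<\kappa$. So, with probability $1-o(1)$, the first round reads $N=p^{\kappa-a+o(1)}$ features with $X_i^2\ge2a\ln p$.

In a later round, consider the event that the neighbours of $j$ in $S$ are exactly $r$ of these features, all with $W_{ji}X_i>0$. Its conditional probability is at least
$$\binom Nr(\nu/2)^r(1-\nu)^k=p^{-r(\beta-\kappa+a)+o(1)}\ge p^{\kappa-1+c}.$$
On this event $g_j^2\ge2r^2a\ln p$. Hence $\sum_tg_{j_t}^2\ge(2r^2a-o(1))k\ln p$ with probability $1-o(1)$. Let $a\uparrow a^*$, and note that $2r^2a^*=G$. ∎

### 4.2. Proof of Theorem 2.2

Write $\Sigma=\Omega^{-1}$, and let $\Omega^{(i)}$ be $\Omega$ without row and column $i$. For $j\ne i$, block inversion gives
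$$\Sigma_{ij}=-\Sigma_{ii}\Big\{V_{ij}+\sum_{l\ne i}V_{il}\big[(\Omega^{(i)})^{-1}-I\big]_{lj}\Big\}.$$
Row $i$ of $V$ is independent of $\Omega^{(i)}$. Whenever $\|\Omega^{(i)}-I\|\le p^{-c}$, Hoeffding's inequality bounds the sum by $C\eta p^{-c}\sqrt{\ln p}$, except with conditional probability $p^{-3}$. With probability $1-o(1)$, this norm bound holds for all $i$, and $\Sigma_{ii}=1+O(p^{-c})$.

Bernstein's inequality gives $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le C\sqrt{\ln p/n}$ with probability $1-o(1)$. Since $\alpha<\delta/2$, we obtain $\max_{i\ne j}|\hat\Sigma_{ij}+V_{ij}|\le\eta p^{-c}$. Thus $\hat V=(\hat\eta/\eta)V$, with $\hat\eta/\eta=1+O(p^{-c})$.

So the design is the same as with input $V$. The prediction is optimal for this design when the classes are $N(0,I)$ and $N(0,I-\hat V)$. By (3.3), $\hat V-V$ is negligible. The result follows from Section 3.3 and Theorem 2.1. ∎

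### 4.3. Proof of Theorem 1.2

**Part (i).** Let $m=\lfloor k/2\rfloor$ and $a=m^{-1}K^{-1/4}$. The features are the coordinates of $Z\sim N(0,I_m)$, together with
$$X_{s,r}=(2Y-1)\,a\,s^\top Z+\epsilon_{s,r},\qquad s\in\{-1,1\}^m,\quad1\le r\le m .$$
Here the $\epsilon_{s,r}$ are standard normal, and $Y$, $Z$ and all $\epsilon_{s,r}$ are independent.

A sequential design reads $Z$ and then the $m$ features with $s=\operatorname{sign}(Z)$. Predicting by the sign of their sum has error $E\,\Phi(-a\sqrt m\,\|Z\|_1)$. This tends to 0, because $\|Z\|_1/m\to\sqrt{2/\pi}$ in probability and $a^2m^3=m/\sqrt K\to\infty$.

For a panel, reveal $Z$ at no cost. Given $Z$, the other features are independent, and each contributes expected divergence $2a^2m$. The total is at most $2Ka^2m=2\sqrt K/m\to0$. Hence $MR_{\rm fix}(K)\to1/2$.

**Part (ii).** We may assume $K\ge k$. Take $\alpha=0.3$, $\beta=0.8$ and $\gamma=\theta=\zeta=0.9$, which is in the sparse edge phase. Choose $p$ with $\eta^{-2}\sim\sqrt{Kk\ln k}$. Then $\ln p\asymp\ln k$, $\sigma_{\rm fix}(K)\to0$ and $\sigma_{\rm seq}(k)\to\infty$. By Theorem 2.1 and Lemma 3.5(a), a typical draw of the parameters has the required properties. ∎

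## 5. Discussion

For two normal classes, any benefit of sequential measurement comes from unequal covariances. Once some features are observed, a difference in covariance becomes a difference in conditional mean, and a design can read where that difference is largest. Theorems 1.1 and 1.2 give the largest possible size of this effect, and Theorem 2.1 gives its exact size in the ARW model.

Several cases remain open. Theorem 2.1 does not cover $\beta\ge1$, ties between exponents, or a random precision matrix in class 0, although Theorem 1.1(ii) still limits the gain there. Theorem 2.2 needs edges strong enough to be recovered from the training data. Finally, our quadratic example has exponentially many features. We do not know whether the quadratic gap can occur with $p$ polynomial in $k$.

## Appendix: Proof of lemmas

### A.1. Proof of Lemma 3.1

After an affine map, class 1 is $N(0,I)$ and class 0 is $N(m,\operatorname{diag}(e^{s_i}))$. Then
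$$KL=\frac12\sum_i(e^{s_i}-1-s_i+m_i^2),\qquad-\ln A=\sum_i\Big\{\frac12\ln\cosh\frac{s_i}2+\frac{m_i^2}{4(1+e^{s_i})}\Big\}.$$
If $A\ge24/25$, then $|s_i|\le1$ for all $i$. On this range $e^s-1-s\le0.72s^2$, $\ln\cosh(s/2)\ge0.12s^2$ and $2(1+e^s)\le7.5$. So $KL\le-7.5\ln A\le7.5(1-A)/A\le8(1-A)$.

In (b), $|s_i|\le2\ln M$. Both sums are then comparable to
$$\sum_i\{(e^{s_i}-1)^2+m_i^2\}=\|\Sigma_1^{-1/2}(\Sigma_0-\Sigma_1)\Sigma_1^{-1/2}\|_F^2+\|\Sigma_1^{-1/2}(\mu_0-\mu_1)\|^2,$$
which gives the claim. ∎

### A.2. Proof of Lemma 3.2

Write $X$ as an invertible affine function of $g\sim N(0,I)$, and put $\bar g=(g,1)$. Since $q_J\ge0$, we have $q_J(X)=\bar g^\top A_J\bar g$ with $A_J$ positive semidefinite. For fixed $J$, $\operatorname{Tr}A_J=Eq_J(X)\le\Delta$.

The transcript determines $J(X)$, a rank-$k$ orthogonal projection $P$ and the vector $Pg$. Given the transcript, $g\sim N(Pg,I-P)$. The conditional mean of $\bar g\bar g^\top$ is therefore $\operatorname{diag}(I-P,0)+uu^\top$, where $u=(Pg,1)$. The two terms have orthogonal ranges, so their sum has norm $1+\|Pg\|^2$. Hence
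$$Eq_{J(X)}(X)\le\Delta\,(1+E\|Pg\|^2).$$
By Gram–Schmidt, $\|Pg\|^2$ is the sum of the squared standardized innovations of the $k$ readings. Each innovation is $N(0,1)$ given the past, so $E\|Pg\|^2=k$. ∎

### A.3. Proof of Lemma 3.3

Further readings only increase the divergence, so assume that exactly $k$ features are read, lowering $k$ to the dimension if necessary. Let $X\sim N(0,\Sigma_0)$ be independent of $Z$. Let $\Pi_t$ be the matrix $(\Sigma_{0,S_t})^{-1}$ padded with zeros, and put $z_t=\Pi_tX$.

Given $Z$ and the first $t$ readings, $X$ has mean $\Sigma_0z_t$ and covariance $\Sigma_0-\Sigma_0\Pi_t\Sigma_0$. So, given the past, $z_t-z_{t-1}$ is centred normal with covariance $\Pi_t-\Pi_{t-1}$. With $z=z_k$ and $S=S_k$, it follows that $E[z\mid Z]=0$ and $E\,zz^\top=E\,\Pi_k$.

Put $F=b+\Gamma z$. Then $X_S-b_S=\Sigma_{1,S}z_S-F_S$. So twice the log-likelihood ratio of class 0 to class 1 equals
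$$\ln\det(\Sigma_{0,S}^{-1}\Sigma_{1,S})-z^\top\Gamma z-2b^\top z+F_S^\top\Sigma_{1,S}^{-1}F_S .$$
The first term is at most $\operatorname{Tr}(\Gamma\Pi_k)$, which has the same mean as $z^\top\Gamma z$. The third term has mean zero. Therefore
$$E\,KL_Z\le\tfrac M2\,E\|F_S\|^2. \tag{A.1}$$

The variable $N_j=F_j-Eb_j$ is the final value of a martingale with conditionally normal increments, the first being $b_j-Eb_j$. Its total conditional variance is $v_j=\operatorname{Var}(b_j)+(\Gamma\Pi_k\Gamma)_{jj}$. We have
$$\sum_{j\in S}v_j\le M\Delta,\qquad\sum_jv_j\le v^*:=\operatorname{Tr}\operatorname{Cov}(b)+M^3k .$$

We now use the method of mixtures [7]. Let $a=\Delta/k$ and $T_j=N_j^2/(a+v_j)$. Integrating $E\exp(\lambda N_j-\lambda^2v_j/2)=1$ over $\lambda\sim N(0,1/a)$ gives $E[(1+v_j/a)^{-1/2}e^{T_j/2}]=1$. Hence
$$E\big[(1+v_j/a)^{-1/2}(e^{T_j/2}-1)\big]=E\big[1-(1+v_j/a)^{-1/2}\big]\le\frac{Ev_j}{2a}.$$
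Sum over $j$. With $T=\max_jT_j$,
$$Ee^{T/2}\le1+(1+v^*/a)^{1/2}\frac{v^*}{2a}\le(1+v^*/a)^{3/2}.$$
This bound does not involve the dimension, and it gives $ET\le3\ln(1+v^*/a)$. Finally,
$$\|F_S\|^2\le2\Delta+2T\sum_{j\in S}(a+v_j)\le2\Delta+2(1+M)\Delta T .$$
Substituting in (A.1) proves the lemma. ∎

### A.4. Proof of Lemma 3.4

We may stop before the first $t$ with $|m_t|+|d_t|>1/2$, since this has vanishing class-0 probability. An observation $x$ adds
$$\frac{m_tx+d_t(x^2-1)/2}{1+d_t}-\frac12\Big\{\ln(1+d_t)-\frac{d_t}{1+d_t}+\frac{m_t^2}{1+d_t}\Big\}$$
to the log-likelihood ratio $\ell$ of class 1 to class 0. In case (a), the second terms sum to $-\sigma^2/2+o_P(1)$. The first terms are martingale differences. Their conditional variances sum to $\sigma^2+o_P(1)$, and their conditional fourth moments sum to $o_P(1)$. Under these two conditions, the martingale central limit theorem [12, Corollary 3.1] shows that their sum tends to $N(0,\sigma^2)$. So the optimal error $\frac12E_0\min(1,e^\ell)$ tends to $\Phi(-\sigma/2)$.

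For (b), append $k$ observations with $d_t=0$ and $m_t^2=(\sigma^2-\mathcal I)_+/k$. This cannot increase the optimal error, and (a) applies to the longer experiment. ∎

### A.5. Proof of Lemma 3.5

**(a) and (b).** The norm bound is [15, Lemma 4.3], derived there from [14]. The other bounds follow from Bernstein's inequality, with a union bound over $p^2$ entries or at most $(p+1)^k$ sets.

**(c).** For $a>\rho$, the probability that some $k$-set has at least $ak$ edges is at most
$$(ep/k)^k(ek\nu/a)^{ak}=p^{k\{1-\kappa-a(\beta-\kappa)+o(1)\}}\to0 .$$

For the reverse bound, we attach paths to a small core, in the manner of the caterpillars of [3]. Let the core be the first $\lfloor k/\ln p\rfloor$ features. Fix $u\ge2$, and split the other features into $u$ nearly equal blocks. Set $x_0=\beta$. For $i=1,\dots,u$, choose the integer $d_i\ge0$ for which
$$x_i=x_{i-1}+1-\beta-d_i(\beta-\kappa)\in(\kappa,\beta].$$
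Since $x_u\le x_0$, we have $\sum_id_i\ge u(1-\beta)/(\beta-\kappa)=u(\rho-1)$.

Let layer $i$ consist of the features of block $i$ that have at least $d_i$ neighbours in the core and, if $i\ge2$, a neighbour in layer $i-1$. Inductively, these two independent events have probabilities $p^{-d_i(\beta-\kappa)+o(1)}$ and $p^{x_{i-1}-\beta+o(1)}$. By Chernoff's bound, with probability $1-o(1)$ every layer $i$ has size $p^{x_i+o(1)}\ge kp^c$.

Let each member of layer $i\ge2$ choose a uniformly random neighbour in layer $i-1$. Given the layers, these choices are independent and uniform on layer $i-1$, by symmetry. Follow them back from the first $\lfloor(k-k/\ln p)/u\rfloor$ members of layer $u$. Two given paths meet with probability $O(p^{-c}/k)$. So all but $o_P(k)$ paths are disjoint from the others.

Each disjoint path contributes $u$ features and at least $u-1+\sum_id_i\ge u\rho-1$ edges. Together with the core, these paths form a set of at most $k$ features with at least $(\rho-1/u-o_P(1))k$ edges. Let $u\to\infty$.

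**(d).** Fix the sets $H_l$. The events for different features outside $\bigcup H_l$ are independent. There are finitely many rare lists, so each event has probability at most
$$\sum_{\text{rare lists}}\ \prod_{i=1}^r(\nu kp^{-l_i\varepsilon})\le p^{\kappa-1-c}.$$
The expected count is thus at most $kp^{-c'}$. By Chernoff's bound, the count exceeds $k/\ln p$ with probability at most $e^{-k/\ln p}$. There are only $\exp\{O(kp^{-\varepsilon}\ln p)\}$ choices of the sets, so a union bound completes the proof. ∎
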